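# Line Search Errors and the Parameter in Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the scalar parameter in the Broyden–Shanno family only rescales the search vector, and all positive definite members generate the same points. This paper bounds the distance from those points when the searches are inexact, uniformly in the iteration number and the dimension. Consider a quadratic with positive definite Hessian $A$, nonnegative Broyden parameters (including DFP and BFGS), and $H_0\ge\frac12A^{-1}$. Whatever the condition number, the function value exceeds that of the exact run by at most the sum of the amounts lost in the individual searches. Neither the sign condition nor the constant $\frac12$ can be relaxed. If only $H_0\ge mA^{-1}$ with $0<m<\frac12$, the worst distance at search tolerance $\delta$ is of exact order $\delta^\gamma$, with an explicit $\gamma<1$ depending on $m$ alone. For strongly convex functions with bounded Lipschitz Hessian, a power bound holds for small $\delta$. Its exponent depends on the condition number and the nonlinearity, and is sharp in the limit of weak nonlinearity.

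**I. Introduction.** A quasi-Newton method for minimizing $f(x)$ starts from a point $x_0$ and a positive definite matrix $H_0$. With $g_k=\nabla f(x_k)$ and a step length $\alpha_k>0$, it forms
$$\sigma_k=-\alpha_kH_kg_k,\qquad x_{k+1}=x_k+\sigma_k,\qquad y_k=g_{k+1}-g_k .$$
We often omit the subscript $k$ and write $+$ for $k+1$. The updates of Broyden [2] are
$$H_+=H-\frac{Hyy'H}{y'Hy}+\frac{\sigma\sigma'}{\sigma'y}+\theta\,(y'Hy)ww',\qquad w=\frac{\sigma}{\sigma'y}-\frac{Hy}{y'Hy}.\tag{1}$$
Here $\theta=0$ gives DFP, $\theta=1$ gives BFGS, and $\theta$ may vary with $k$. Shanno and Kettler [16] describe the family by a parameter $t$, for which
$$\theta=\frac{(t-1)\sigma'y}{(t-1)\sigma'y+y'Hy}.\tag{2}$$

It was proved in [16] that after an exact search $H_+g_+$ is a scalar function of $t$ times a fixed vector, and that $H_+$ is positive definite exactly when this scalar is positive. Dixon [4] extended the result from one step to all steps: with exact searches, the points do not depend on the parameters. We denote these common points by $\bar x_k$ and call them the *exact run*. Dixon's theorem is what makes rate estimates such as [6] apply across the family.

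Less is known for inexact searches. Nazareth [11] recovers parameter independence by redefining the search directions. Kanamori and Ohara [7] measure the effect of a search error on one update. Stoer [17] and Byrd, Nocedal and Yuan [3] give convergence theorems, while Liu et al. [8] show that DFP can fail under the strong Wolfe conditions. Oren and Luenberger [12] observed that the scale of $H_0$ affects sensitivity to search errors. We know of no published bound on $x_k-\bar x_k$ for the unmodified methods that is uniform in $k$ and in the dimension.

We measure the error of a search by $\eta_k$ or $\varepsilon_k$, where
$$g_{k+1}'\sigma_k=\eta_k\,g_k'\sigma_k,\qquad \varepsilon_k=f(x_{k+1})-\min_\alpha f(x_k-\alpha H_kg_k).$$
Section II will extend the representation in [16] to $\eta_k\ne0$. Section III will show that for a strictly convex quadratic with Hessian $A$,
$$f(x_k)-f(\bar x_k)\le\varepsilon_0+\dots+\varepsilon_{k-1}\tag{3}$$
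whenever $H_0\ge\frac12A^{-1}$ and all $\theta_j\ge0$. It will also give the bound for smaller $H_0$. Section IV treats strongly convex functions with bounded Lipschitz Hessian. Finally, Section V gives examples establishing the sharpness of the conditions and exponents.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $|x|_A^2=x'Ax$. Matrix inequalities refer to quadratic forms. A run that reaches the minimizer $x^*$ remains there. Constants $C$ may change from line to line but never depend on $k$ or the dimension.

**II. Representation of $H_+g_+$ after an Inexact Search.** Let $H$ be positive definite, $g\ne0$ and $\eta<1$, so that $\sigma'y>0$. The BFGS update is
$$\mathcal B(H,\sigma,y)=VHV'+\frac{\sigma\sigma'}{\sigma'y},\qquad V=I-\frac{\sigma y'}{\sigma'y}.$$
Put $G_+=\mathcal B(H,\sigma,y)$, which is positive definite, and define
$$\hat\eta=\frac{\eta}{1-\eta},\quad u=g_++\hat\eta y,\quad v=G_+u,\quad a=g'Hg,\quad b=u'Hu,\quad \psi=\frac{a+\theta b}{a+b}.$$
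The vector $u$ is the gradient at the line minimum as predicted by linear interpolation. The following identities are elementary, and related algebra underlies [4] and [11].

**THEOREM 1.** *The matrix $H_+$ is positive definite if and only if $\psi>0$, and*
$$H_+=G_++\frac{\theta-1}{a+b}\,vv',\qquad H_+g_+=\psi v-\hat\eta\sigma.\tag{4}$$
*If $\psi>0$, the next step satisfies*
$$H_+g_+=\psi(G_+g_++\zeta_+),\qquad \mathcal B(H_+,\sigma_+,y_+)=\mathcal B(G_++Z_+,\sigma_+,y_+),\tag{5}$$
*where, with $Z_+=0$ if $b=0$,*
$$\zeta_+=\hat\eta\Big(1-\frac1\psi\Big)\sigma,\qquad Z_+=\frac{(\psi-1)\hat\eta^2}{\psi^2b}\,\sigma\sigma'.\tag{6}$$

*Proof.* We have $u'\sigma=0$ and $y=(1-\eta)(u-g)$. Hence $y'Hy=(1-\eta)^2(a+b)$, $v=VHu$ and $u'v=b$. Since $VHg=0$,
$$(1-\eta)v=VHy=-(y'Hy)w.$$
This gives the first identity in (4). Since $v'G_+^{-1}v=b$, positive definiteness is equivalent to $1+(\theta-1)b/(a+b)=\psi>0$.

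Now $H_+u=\psi v$ and $H_+y=\sigma$ give the second identity in (4). Together with $G_+g_+=v-\hat\eta\sigma$, it gives the first in (5). Finally, $V_+H_+g_+=0$ implies $V_+v=(\hat\eta/\psi)V_+\sigma$, which gives the second in (5). Q.E.D.

For $\eta=0$ this contains Theorems 1 and 2 of [16]. With $G_0=H_0$, $\zeta_0=0$ and $Z_0=0$, (5) exhibits every positive definite run as a perturbed BFGS run for the pairs $(x_k,G_k)$. When all searches are exact the perturbations vanish, and we recover Dixon's theorem.

**III. Accumulation of Errors on Quadratic Functions.** The methods are invariant under affine changes of variables. In the proofs of this section we therefore take $f(x)=\frac12|x|^2$, so that $g=x$ and $y=\sigma$. We first record the known connection with conjugate gradients [10].

**LEMMA 1.** *Let $(z_j,\Gamma_j)$ be the points and matrices of the exact BFGS run on $\frac12|x|^2$ from $(z_0,G)$, with $G$ positive definite. Let $P_j$ be the orthogonal projector on $K_j=\operatorname{span}(Gz_0,\dots,G^jz_0)$. Then, until the run terminates,*
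$$z_j=(I-P_j)z_0,\qquad \Gamma_j=(I-P_j)G(I-P_j)+P_j.\tag{7}$$
*For all $j$, $z_j=p_j(G)z_0$, where $p_j$ minimizes $|p(G)z_0|$ subject to $\deg p\le j$, $p(0)=1$. The zeros of $p_j$ can be taken to lie between the extreme eigenvalues of $G$.*

*Proof.* If (7) holds and $z_j\ne0$, then $\Gamma_jz_j=(I-P_j)Gz_j$ is a nonzero vector in $K_{j+1}$ orthogonal to $K_j$. Searching along it and updating gives (7) for $j+1$. The minimum property follows.

Define the measure $\Sigma$ by $\int p\,d\Sigma=z_0'p(G)z_0$. If $z_{j-1}\ne0$, its support has at least $j$ points. The normal equations then identify $p_j$ as the orthogonal polynomial of degree $j$ for $\tau\,d\Sigma(\tau)$. Its zeros lie in the convex hull of the support and interlace those of $p_{j-1}$. If $z_{j-1}=0$, take $p_j=p_{j-1}$. Q.E.D.

We now exchange the exact searches for inexact ones, one at a time, as in the usual telescoping of local errors for difference schemes. Dixon's theorem removes the parameter from each comparison, and the error itself is an eigenvector of the next matrix.

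**THEOREM 2.** *Let $f$ be quadratic with positive definite Hessian $A$. Suppose $H_0\ge\frac12A^{-1}$ and all $\theta_j\ge0$. Then, for arbitrary positive step lengths and every $k$,*
$$\tfrac12|x_k-\bar x_k|_A^2=f(x_k)-f(\bar x_k)\le\sum_{j<k}\varepsilon_j.\tag{8}$$
*If all $|\eta_j|\le\delta<1$, then*
$$|x_k-\bar x_k|_A\le\delta\,|x_0-\bar x_k|_A.\tag{9}$$

*Proof.* Let $P$ be the orthogonal projector on $\sigma$. The inverse of the DFP update is $(I-P)H^{-1}(I-P)+P$, and $\theta\ge0$ adds a positive semidefinite term to that update. Hence, as in [5],
$$H_0\ge mI,\quad 0<m\le1\quad\Longrightarrow\quad H_j\ge mI\ \text{ for all }j.\tag{10}$$

Let $K_j$ be the spaces of Lemma 1 for $(x_0,H_0)$. Suppose that $x_j\in x_0+K_j$ and that $H_j-H_0$ has range in $K_{j+1}$. Then $\sigma_j\in K_{j+1}$ and $H_j\sigma_j\in K_{j+2}$, so both statements hold for $j+1$, and hence for all indices. As $\bar x_k\perp K_k$,
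$$|x_k-\bar x_k|^2=|x_k|^2-|\bar x_k|^2.\tag{11}$$

Fix $k$ and set
$$W_j=\min\{|p(H_j)x_j|:\ \deg p\le k-j,\ p(0)=1\}.$$
Thus $W_0=|\bar x_k|$ and $W_k=|x_k|$. If $x_j=0$, then $W_j$ and all later $W$'s vanish. Otherwise, for $j<k$, let $z$ be the minimizer on the $j$th search line, and write $x_{j+1}=z+d$. Then $d$ is parallel to $\sigma_j$, $d\perp z$, and $|d|^2=2\varepsilon_j$.

Because $y=\sigma$, formula (1) is unchanged when the step is rescaled. So $H_{j+1}$ is also the matrix that $\theta_j$ would produce after an exact step. By Dixon's theorem, the exact run from $(z,H_{j+1})$ continues the exact run from $(x_j,H_j)$. If $p_i$ are the polynomials of Lemma 1 for $(z,H_{j+1})$, it follows that
$$W_j=|p_{k-j-1}(H_{j+1})z|.$$
The secant equation gives $H_{j+1}d=d$. Therefore $p_i(H_{j+1})z\perp d$, and
$$W_{j+1}^2\le|p_i(H_{j+1})z|^2+2\varepsilon_j\,p_i(1)^2\qquad(0\le i\le k-j-1).\tag{12}$$
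By (10), each zero $\tau$ of $p_i$ is at least $\frac12$, so $|p_i(1)|=\prod|1-1/\tau|\le1$. Taking $i=k-j-1$ gives $W_{j+1}^2\le W_j^2+2\varepsilon_j$. Summation and (11) prove (8).

Next, $2\varepsilon_j=\eta_j^2|z-x_j|^2$ and $|x_j|^2-|x_{j+1}|^2=(1-\eta_j^2)|z-x_j|^2$. Hence
$$2\sum_{j<k}\varepsilon_j\le\frac{\delta^2}{1-\delta^2}\big(|x_0|^2-|x_k|^2\big)=\frac{\delta^2}{1-\delta^2}\big(|x_0-\bar x_k|^2-|x_k-\bar x_k|^2\big).\tag{13}$$
Combining this with (8) gives (9). Q.E.D.

Equality holds for $k=1$ and $|\eta_0|=\delta$. In $n$ variables $\bar x_n=x^*$, so (9) also gives a quantitative form of quadratic termination: $|x_n-x^*|_A\le\delta|x_0-x^*|_A$.

For smaller $H_0$, the factor $p_i(1)$ in (12) can grow. To measure its growth, define for $\kappa>1$
$$\gamma(\kappa)=\inf_{\omega>0}\frac{\xi}{\omega},\qquad\text{where }\ \sinh\xi=\frac{\cosh\omega}{\sqrt{\kappa-1}},\tag{14}$$
and put $\gamma(1)=1$. The quotient tends to $\infty$ as $\omega\to0$, and $\xi-\omega\to-\frac12\log(\kappa-1)$ as $\omega\to\infty$. For $\kappa\le2$ we have $\xi>\omega$, so $\gamma(\kappa)=1$. For $\kappa>2$ the infimum is attained and lies in $(0,1)$. Differentiation shows that a minimizing pair satisfies
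$$\gamma(\kappa)=\xi/\omega=\tanh\xi\,\tanh\omega.\tag{15}$$
Concavity of $\operatorname{arsinh}$ gives $\gamma(\kappa)\ge\gamma(\kappa_1)\ge\gamma(\kappa)\sqrt{(\kappa-1)/(\kappa_1-1)}$ for $\kappa_1\ge\kappa>1$, so $\gamma$ is continuous. Taking $\omega=1.2$ shows that $\gamma(\kappa)<1.51/\sqrt{\kappa-1}$.

The next lemma uses logarithmic potentials, whose application to conjugate gradients is familiar from [1].

**LEMMA 2.** *In Lemma 1 suppose $G\ge mI$. Let $\lambda>2m>0$, $c=1/\gamma(\lambda/m)$, and*
$$\Pi_j=\prod_{p_j(\tau)=0}\max(1,\lambda/\tau-1).$$
*If $z_j\ne0$, then*
$$\Pi_{j+1}\le(\lambda/m)\,\Pi_j\le C\,(|z_0|/|z_j|)^{c-1},\tag{16}$$
*where $C$ depends only on $\lambda/m$.*

*Proof.* The first inequality follows from interlacing. For the second, scale so that $m=1$, $\lambda=\kappa$ and $|z_0|=1$. Take $\xi,\omega$ as in (15), and let $S=[1,\ell]$ with $\ell=\coth^2\xi$. Then $(\kappa-1)/(\ell-1)=\cosh^2\omega$, so $\ell<\kappa$.

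The function $X(z)=\sqrt{(z-\ell)/(z-1)}$ maps the complement of $S$ in the sphere conformally onto the right half-plane, with
$$X(\infty)=1,\qquad X(\kappa)=\tanh\omega,\qquad X(0)=\coth\xi=cX(\kappa).$$
For real arguments outside $S$, the Green function is
$$\mathcal G(\tau,z)=\log\left|\frac{X(\tau)+X(z)}{X(\tau)-X(z)}\right|,$$
and it vanishes for $\tau\in S$. The harmonic measure $\nu_z$ on $S$ corresponds to the density $X(z)/(\pi(X(z)^2+Y^2))$ at height $Y$ on the imaginary axis. Comparing densities shows that $\nu=c\nu_0-\nu_\kappa$ is a positive measure of mass $c-1$. Its density on $S$ is at most $C((s-1)(\ell-s))^{-1/2}$.

We use the standard balayage identity [15, Section II.4]
$$\int\log|\tau-s|\,d\nu_z(s)=\log|\tau-z|+\mathcal G(\tau,z)-\mathcal G(\infty,z).$$
Since $c\,\mathcal G(\infty,0)=2c\xi=2\omega=\mathcal G(\infty,\kappa)$, it gives, for $1\le\tau<\kappa$,
$$\log(\kappa/\tau-1)+\int\log|1-s/\tau|\,d\nu(s)=c\,\mathcal G(\tau,0)-\mathcal G(\tau,\kappa).$$
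The right side is zero on $S$. On $(\ell,\kappa)$ it equals $2c\operatorname{artanh}(x/c)-2\operatorname{artanh}x$ with $x=X(\tau)/X(\kappa)\in(0,1)$, which is nonpositive by convexity. For all $\tau\ge\kappa/2$, the integral itself is nonpositive. Summing over the zeros of $p=p_j$, we obtain
$$\log\Pi_j\le-\int\log|p|\,d\nu.\tag{17}$$

Let $r=|z_j|$. Let $F(s)$ and $F_\pm(s)$ be the integrals of $\tau/(\tau-s)$ against $p^2d\Sigma/r^2$ and $\max(\pm p,0)\,d\Sigma/r$, respectively. The first measure has mass $1$, and the others have mass at most $1$ by the Cauchy–Schwarz inequality. Orthogonality of $p$ to $(p(\tau)-p(s))/(\tau-s)$ with respect to $\tau\,d\Sigma$ gives
$$p(s)\big(F_+(s)-F_-(s)\big)=rF(s).\tag{18}$$

Let $\Phi$ be any of $F_+,F_-,-1/F$. It has nonnegative imaginary part in the upper half-plane. Also $|\Phi(\mathrm i)|\le2$, because $|F_\pm(\mathrm i)|\le1$ and $\operatorname{Re}F(\mathrm i)\ge\frac12$. As in the proof of Kolmogorov's inequality, $|\Phi|^{1/2}$ is majorized by the harmonic function $\sqrt2\operatorname{Re}(-\mathrm i\Phi)^{1/2}$. The Poisson formula and Fatou's lemma therefore give $\int_S|\Phi|^{1/2}ds\le C$. The density of $\nu$ belongs to $L^{3/2}$, so Hölder's inequality gives $\int|\Phi|^{1/6}d\nu\le C$. By (18),
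$$\log(r/|p|)\le6\big(|F_+|^{1/6}+|F_-|^{1/6}+|1/F|^{1/6}\big)$$
almost everywhere. Thus the right side of (17) is at most $(c-1)\log(1/r)+C$. Q.E.D.

**THEOREM 3.** *Let $f$ be quadratic with positive definite Hessian $A$. Suppose $H_0\ge mA^{-1}$ with $0<m<\frac12$, all $\theta_j\ge0$, and all $|\eta_j|\le\delta<1$. Then for every $k$,*
$$|x_k-\bar x_k|_A\le C\,\delta^{\gamma(1/m)}\,|x_0-x^*|_A,$$
*where $C$ depends only on $m$.*

*Proof.* Take $|x_0|=1$. The norms $|x_j|$ do not increase, so by (11) and Dixon's theorem we may assume $0<\delta\le\frac12$. Put $c=1/\gamma(1/m)$ and $r=\delta^{1/c}$.

In (12), take the smallest $i$ with $|p_i(H_{j+1})z|\le r$, or $i=k-j-1$ if there is none. By (10) and Lemma 2 with $\lambda=1$, we have $|p_i(1)|\le\Pi_i\le Cr^{1-c}$. Hence
$$\max(W_{j+1},r)^2\le\max(W_j,r)^2+Cr^{2-2c}\varepsilon_j.$$
By (13), $\sum\varepsilon_j\le\delta^2=r^{2c}$. So $W_k^2-W_0^2\le Cr^2$, and (11) completes the proof. Q.E.D.

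**IV. Nonquadratic Functions.** Choose variables in which $H_0=I$. Assume that $f\in C^2$, that its Hessian has Lipschitz constant $M$, and that
$$mI\le\nabla^2f(x)\le LI\ \text{ for all }x,\qquad 0<m\le1\le L,\qquad M|x_0-x^*|\le\mu.\tag{19}$$
The condition $m\le1\le L$ can always be met by enlarging the interval. Put $\kappa=L/m$, and let $\bar G_k$ be the matrices of the exact BFGS run.

By an affine change of variables and a rescaling of $f$, we obtain *normalized variables* in which $x^*=0$, $f(0)=0$, $\nabla^2f(0)=I$ and $|x_0|=1$. In them $mI\le H_0\le LI$ and $\kappa^{-1}I\le\nabla^2f\le\kappa I$, and the Hessian has Lipschitz constant at most $\kappa^2\mu$. Ratios of distances change by at most a factor $\sqrt\kappa$. Write $r_k=|\bar x_k|$ in these variables.

We need two lemmas. The first adapts arguments of Powell [14] and Fletcher [5].

**LEMMA 3.** *Under (19) there are $C_0=C_0(\kappa)$, and constants $C$ and $q_0<1$ depending only on $\kappa,\mu$, such that in normalized variables*
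$$me^{-C_0\mu/2}I\le\bar G_k\le Le^{C_0\mu/2}I,\qquad r_k\le Cq_0^{k-j}r_j\quad(j\le k).\tag{20}$$

*Proof.* All quantities in this proof refer to the exact BFGS run. In the original variables, $B_j=\bar G_j^{-1}$ satisfies
$$\operatorname{tr}B_{j+1}\le\operatorname{tr}B_j-|g_j|^2/a_j+L,\qquad \det B_{j+1}=\det B_j/\alpha_j.$$
The matrix $B_k-I$ has rank at most $2k$, so its trace is at least $-2k$. Hence
$$\sum_{j<k}|g_j|^2/a_j\le(L+2)k,\qquad \prod_{j<k}\alpha_j^{-1}\le e^{\operatorname{tr}(B_k-I)}\le e^{Lk}.$$
Step $j$ reduces $f$ by at least
$$\frac m2|\sigma_j|^2\ge\frac{\alpha_ja_j}{2\kappa}\ge\frac m\kappa\,\frac{\alpha_ja_j}{|g_j|^2}\big(f(\bar x_j)-f(x^*)\big).$$
By the inequality of the arithmetic and geometric means, the first $k$ relative reductions sum to at least $kme^{-L}/(\kappa(L+2))$. Thus $r_k$ decays geometrically and $\sum r_k\le C(\kappa)$.

Now use normalized variables, and let $J_j$ be the mean Hessian on step $j$. Then $e^{-d_j}I\le J_j^{-1}\le e^{d_j}I$, with $d_j\ge0$ and $\sum d_j\le C(\kappa)\mu$. The map $\mathcal B(\cdot,\sigma_j,y_j)$ fixes $J_j^{-1}$. It therefore preserves inequalities $m_1J_j^{-1}\le G\le L_1J_j^{-1}$ with $m_1\le1\le L_1$. Each spectral bound thus deteriorates by at most $e^{2d_j}$ at step $j$, which proves the first assertion.

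Since the $\bar G_k$ have bounded condition numbers, every exact step reduces $f$ by a fixed factor. This proves the second assertion. Q.E.D.

The second lemma concerns the derivative of a block of exact steps on a quadratic. For first-order sensitivity of Krylov spaces in general, see [13]. Fix an interval $[m_1,L_1]$ containing $1$, put $\kappa_1=L_1/m_1$, and consider two cases:

(i) $\kappa_1>2$, $\ c_1>1/\gamma(\kappa_1)$, $\ q=(\kappa_1-1)/(\kappa_1+1)$;

(ii) $1<\kappa_1<2$, $\ c_1=1$, $\ q=\kappa_1-1$.

In Lemma 1 take $|z_0|=1$ and $m_1I\le G\le L_1I$. Comparison with the polynomial $(1-2\tau/(m_1+L_1))p_i(\tau)$ gives $|z_{i+1}|\le q|z_i|$. Given an integer $N$, define the *block length* $j$ as the first index in $1,\dots,N$ with $|z_j|\le q^N|z_{j-1}|$, or as $N$ if there is none. Then
$$|z_j|\le q^N,\qquad |z_i|\ge q^{N^2}\quad(i<j).\tag{21}$$

**LEMMA 4.** *There are $N$ and $\vartheta<1$, depending only on $\kappa_1,c_1$, such that the derivative of $(z_j,\Gamma_j)$ in any direction $(\dot z_0,\dot G)$, with $\dot G$ symmetric and $j$ held fixed, satisfies*
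$$|z_j|^{c_1-1}\big(|\dot z_j|+N^2|z_j|\,\|\dot\Gamma_j\|\big)\le\vartheta\big(|\dot z_0|+N^2\|\dot G\|\big).$$
*In case (ii) the first factor is read as $1$.*

*Proof.* Here $C$ is independent of $N$. Put $E=|\dot z_0|+N^2\|\dot G\|$. In case (i) let $\Pi_i$ be as in Lemma 2, with $m=m_1$ and $\lambda=L_1$. In case (ii) let $\Pi_i=q^i$. In each case the factor of $\Pi_i$ belonging to a zero $\tau$ bounds $\|I-G/\tau\|$ and is at least $q$.

Freeze the polynomials $p_i$ and regard $v_i=p_i(G)z_0$ as a function of $(z_0,G)$. For large $N$, the product rule gives
$$|\dot v_i|\le\Pi_i\big(|\dot z_0|+Ci\|\dot G\|\big)\le\Pi_iE\qquad(i\le j).$$
The vectors $v_{i+1}-v_i$, $i<j$, remain a basis of $K_j$ under small perturbations. Before perturbation they are orthogonal, with lengths at least $(1-q)|z_i|$. If a basis matrix $S$ has orthonormal columns at a point, the derivative of its projector there is $(I-P)\dot SS'$ plus the transpose. Hence
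$$\|\dot P_j\|\le CE\sum_{i<j}\Pi_i/|z_i|.$$
Differentiating $z_j=(I-P_j)v_j$ and the formula for $\Gamma_j$ in (7), we get
$$|\dot z_j|+N^2|z_j|\,\|\dot\Gamma_j\|\le E\Big(\Pi_j+CN^2\sum_{i<j}\Pi_i\frac{|z_j|}{|z_i|}\Big).$$

In case (i) put $c=1/\gamma(\kappa_1)$. By (16), the bracket is at most $CN^3|z_{j-1}|^{1-c}$. Its product with $|z_j|^{c_1-1}$ is then at most $CN^3q^{N(c_1-c)}$. In case (ii), each term of the sum is at most $q^N$, however the block ends. The bracket is then at most $q+CN^3q^N$. In both cases a large $N$ suffices. Q.E.D.

**THEOREM 4.** *Assume (19), and put $\kappa_\mu=\kappa e^{C_0\mu}$. Let $0<\beta<\gamma(\kappa_\mu)$, or let $\beta=1$ if $\kappa_\mu<2$. There are $C$ and $\delta_0>0$, depending only on $\kappa,\mu,\beta$, such that*
$$|x_k-\bar x_k|\le C\delta^\beta|x_0-x^*|\qquad\text{for all }k\tag{22}$$
*whenever $\delta\le\delta_0$ and one of the following holds:*

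(a) *$\theta_k\ge0$ and $|\eta_k|\le\delta$ for all $k$;*

(b) *$\psi_k>0$ and $|\eta_k|\le\delta\min(1,\psi_k)$ for all $k$.*

*Proof.* Use normalized variables, assume $\delta>0$, and put $c_1=1/\beta$. By continuity of $\gamma$, we can choose $[m_1,L_1]$ containing the spectral interval in (20) so that (i) or (ii) holds. Fix $N$ from Lemma 4. Constants may now depend on $N$, and $\asymp$ denotes equality up to such constant factors.

The start of a search exceeds the line minimum by at least $(g'\sigma)^2/(2\kappa|\sigma|^2)$, and its end by at most $\kappa\eta^2(g'\sigma)^2/(2|\sigma|^2)$. So $f(x_k)$ is nonincreasing for $\delta\le1/\kappa$, and
$$|x_i|\le\kappa|x_k|,\qquad r_i\le\kappa r_k\qquad(i\ge k).\tag{23}$$
With $G_k$ as in Section II, put $r_{-1}=1$ and
$$E_k=|x_k-\bar x_k|+N^2r_k\|G_k-\bar G_k\|.$$
Call $k$ *regular* if $E_i+\delta\le\epsilon_*r_i$ for all $i\le k$, where $\epsilon_*$ is a sufficiently small constant.

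*The perturbations.* We claim that for regular $k$,
$$|\zeta_k|+r_k\|Z_k\|\le C\delta r_{k-1}.\tag{24}$$
This is trivial for $k=0$. For $1\le i\le k$, we have $|g_i|\asymp r_i$ and $u_{i-1}=g_i+O(\delta)$, and the eigenvalues of $G_i$ are $\asymp1$. Thus $b_{i-1}=u_{i-1}'G_iu_{i-1}\asymp r_i^2$.

In case (a), $1/\psi_i\le1+b_i/a_i$. Also (4) gives $a_{i+1}=\psi_ib_i+\hat\eta_i^2\sigma_i'y_i\ge\psi_ib_i$. Hence $1/a_{i+1}\le1/a_i+1/b_i$, and by (20),
$$\frac1{\psi_{k-1}}\le b_{k-1}\Big(\frac1{a_0}+\sum_{i<k}\frac1{b_i}\Big)\le C\sum_{i\le k}\frac{r_k^2}{r_i^2}\le C.$$
In both cases, therefore, $|\hat\eta_{k-1}|\le C\delta\min(1,\psi_{k-1})$. Since $|\sigma_{k-1}|\le Cr_{k-1}$, (6) gives $|\zeta_k|\le C\delta r_{k-1}$ and $\|Z_k\|\le C\delta^2r_{k-1}^2/r_k^2$. As $\delta\le r_k$, (24) follows.

*One step.* For regular $k$ we also have
$$E_{k+1}\le C(E_k+\delta r_{k-1}).\tag{25}$$
To see this, divide points and gradients by $r_k$, and put $D=(E_k+\delta r_{k-1})/r_k=O(\epsilon_*)$. By (24), the direction $p=G_kg_k+\zeta_k$ is within $O(D)$ of the exact run's direction, whose length is $\asymp1$. The step is $-\tau p$, where $\tau$ is the zero of
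$$\nabla f(x_k-\tau p)'p-\eta_kg_k'p.$$
This function of $\tau$ has derivative at most $-|p|^2/\kappa$. It is $O(D)$ at the exact run's step length, which is $\asymp1$. So $\sigma_k$ and $y_k$ are within $O(D)$ of their exact counterparts, whose inner product is $\asymp1$. Now (5) gives (25).

*One block.* Suppose that $k$ is regular and
$$r_k\le\epsilon_1,\qquad E_k+\delta\le\epsilon_1r_k,\tag{26}$$
where the constant $\epsilon_1$ is much smaller than $\epsilon_*$. Let $j$ be the block length for $(z_0,G)=(\bar x_k/r_k,\bar G_k)$. We claim that $k+j-1$ is regular and
$$r_{k+j}^{c_1-1}E_{k+j}\le r_k^{c_1-1}(E_k+C\delta r_{k-1}).\tag{27}$$

Again divide points and gradients by $r_k$, and write the gradient as $x+e(x)$. By (23), all remaining points lie in the ball of radius $2\kappa$. There $e$ has Lipschitz constant $O(\epsilon_1)$, and $e(0)=0$. By (5), a step of either run is given by
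$$g=x+e(x),\qquad p=Gg+\zeta,\qquad \sigma=-\frac{p'(x+e(x_+)-\eta g)}{p'p}\,p,$$
$$y=\sigma+e(x_+)-e(x),\qquad x_+=x+\sigma,\qquad G_+=\mathcal B(G+Z,\sigma,y).$$
Regard this as a rational function of the state $(x,G)$ and of the separate arguments $U=(e(x),e(x_+),\zeta,Z,\eta)$. At $U=0$ it is the step of Lemma 1. By (21), its denominators are bounded below in a neighborhood of fixed radius of $((z_i,\Gamma_i),0)$, for $i<j$. Its first two derivatives are bounded there independently of the dimension, since it is built from a fixed number of sums, products and reciprocals.

Put $\delta_1=\delta r_{k-1}/r_k=O(\epsilon_1)$. Suppose that both states at index $k+i$ are within $O(\epsilon_1)$ of $(z_i,\Gamma_i)$, where $i<j$, and that the earlier indices are regular. By (21) and (26), $k+i$ is then regular. By (24), the arguments $\zeta,Z,\eta$ are $O(\delta_1)$. So $U=O(\epsilon_1)$, and both states at the next index are within $O(\epsilon_1)$ of $(z_{i+1},\Gamma_{i+1})$. This induction has at most $N$ steps. It shows that $k+j-1$ is regular and that $r_{k+j}/r_k=|z_j|+O(\epsilon_1)$.

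Let $\Delta_i$ be the difference of the two scaled states, and $\mathcal D_i$ the derivative of the quadratic step at $(z_i,\Gamma_i)$. Measure a state by the sum of the norms of its two components. The mean value theorem and the Lipschitz bound on $e$ give
$$\Delta_{i+1}=\mathcal D_i\Delta_i+O\big(\epsilon_1|\Delta_i|+\epsilon_1|\Delta_{i+1}|+\delta_1\big).$$
For small $\epsilon_1$ this implies $|\Delta_i|\le C(|\Delta_0|+\delta_1)$, and then
$$\Delta_j=\mathcal D_{j-1}\cdots\mathcal D_0\Delta_0+O(\epsilon_1|\Delta_0|+\delta_1).$$
Replacing $r_{k+j}/r_k$ by $|z_j|$ changes the weights in (27) by an amount that tends to zero uniformly with $\epsilon_1$. Since $\vartheta<1$, Lemma 4 proves (27) for small $\epsilon_1$.

*All steps.* Let $k_0$ be the first index with $r_{k_0}\le\epsilon_1/\kappa$. By (20), $k_0\le C$, and by (23), $r_k\le\epsilon_1$ for $k\ge k_0$. For small $\delta$, induction with (25) shows that all indices below $k_0$ are regular and that $E_k\le C\delta$ for $k\le k_0$.

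From $k_0$ on, take successive blocks as long as the starting index satisfies $r_k\ge K\delta^\beta$, where $K$ is to be chosen. Summing (27) and using (20) gives $r_k^{c_1-1}E_k\le C_1\delta$ at each starting index reached, with $C_1$ independent of $K$. If $r_k\ge K\delta^\beta$, then
$$E_k+\delta\le(C_1+1)\delta r_k^{1-c_1}\le(C_1+1)\min\big(K^{-c_1}r_k,\ K^{1-c_1}\delta^\beta\big).$$
For a large fixed $K$, this verifies regularity and (26), so the next block can be taken. With (25), it also gives $E_i\le C\delta^\beta$ throughout that block.

Since $r_k\to0$, the process stops at an index with $r_k<K\delta^\beta$ and $E_k\le C\delta^\beta$. By (23), all later points of both runs lie within $C\delta^\beta$ of the origin. Q.E.D.

Case (b) covers the whole positive definite range of the parameter.

**V. Sharpness of the Results.** The examples use the growth of conjugate gradient polynomials at an outlying eigenvalue, an effect known from rounding error analysis [9]. Here the outlier is excited by a single inexact search.

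Given $0<2m<\lambda$, take $\xi,\omega$ from (15) for $\kappa=\lambda/m$. Put $\rho=e^{-2\xi}$, $Q=e^{2\omega}$ and $h=m/(1-\rho)^2$. Then
$$\rho=Q^{-\gamma(\lambda/m)},\qquad \rho Q>1,\qquad \lambda=h\big(1+\rho^2+\rho(Q+Q^{-1})\big).\tag{28}$$
In an orthonormal basis $e_0,\dots,e_n$, and for $d\ge1$, define the tridiagonal matrix
$$T=h\Big(d\,e_0e_0'+\sum_{i=1}^n(e_i-\rho e_{i-1})(e_i-\rho e_{i-1})'\Big).\tag{29}$$
The triangle inequality gives $T\ge h(1-\rho)^2I=mI$. When $d=1$, it also gives $T\le h(1+\rho)^2I<\lambda I$.

For $x_0=\sum_i\rho^ie_i$ we have $Tx_0=hd\,e_0$. By Lemma 1, the exact run on $\frac12|x|^2$ from $(x_0,T)$ is
$$\bar x_k=\sum_{i\ge k}\rho^ie_i.\tag{30}$$
For $\psi>0$, let $T_\psi$ be the block of $T$ on $e_1,\dots,e_n$, plus $(\psi-1)h\,e_1e_1'$.

**LEMMA 5.** *Let $e$ be a unit vector orthogonal to $e_1,\dots,e_n$, and let $s$ be real. The exact run on $\frac12|x|^2$ from $z_0=se+\bar x_1$, $G=\lambda ee'+T_\psi$ satisfies, for $1\le k<n$,*
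$$e'z_k=s(-\rho Q)^k\Big(c_0\,\frac{1+\rho Q-\psi}{\psi}+O\big((\rho Q)^{-k}+s^2Q^{2k}\big)\Big).\tag{31}$$
*Here $c_0>0$ depends only on $m,\lambda$, and the implied constant only on $m,\lambda,\psi$.*

*Proof.* Since $T_\psi\bar x_1=\psi h\rho\,e_1$, there is a polynomial of degree $i$, vanishing at zero, whose value at $T_\psi$ maps $\bar x_1$ to $e_i$. Let $\phi_i$ be its value at $\lambda$. By (28),
$$\phi_1=\frac{\lambda}{\psi h\rho},\qquad \phi_{i+1}+\phi_{i-1}=-(Q+Q^{-1})\phi_i,$$
where we set $\phi_0=(1-\psi)\phi_1/\rho$. Solving the recurrence gives
$$\phi_i=-\frac{\phi_1(1+\rho Q-\psi)}{\rho(Q^2-1)}(-Q)^i+O(Q^{-i}).$$
The space $K_k$ is spanned by $e_i+s\phi_ie$, $1\le i\le k$. Its orthogonal complement in $\operatorname{span}(e,e_1,\dots,e_k)$ is spanned by $e-s\sum_{i=1}^k\phi_ie_i$. Hence (7) gives
$$e'z_k=s\,\frac{1-\sum_{i=1}^k\rho^i\phi_i}{1+s^2\sum_{i=1}^k\phi_i^2}.$$
Summing the geometric series proves (31). Q.E.D.

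To apply the lemma, fix a small $\epsilon>0$, choose $k$ with $\epsilon/Q<|s|Q^k\le\epsilon$, and take $n=k+1$. For small $s\ne0$, the remainder in (31) is $O(\epsilon^2)$. Moreover, $n=O(\log(1/|s|))$, and by (28),
$$|s|(\rho Q)^k\ge(\epsilon/Q)\,(|s|/\epsilon)^{\gamma(\lambda/m)}.\tag{32}$$

**THEOREM 5.** *The following hold already for runs with a constant parameter, with $\eta_0=\delta$, and with all later searches exact.*

(a) *Let $\theta<0$ and $m>0$. There is $c_*>0$ such that, for every $\delta\in(0,1)$, some quadratic problem in two variables has $H_0\ge mA^{-1}$, $H_1$ positive definite, and $|x_2-\bar x_2|_A\ge c_*|x_0-x^*|_A>0$.*

(b) *Let $0<m<\frac12$, and let $\theta\ne\tilde\theta$ be nonnegative, with corresponding runs $x_k,\tilde x_k$. There is $c_*>0$ such that, for every small $\delta>0$, some quadratic problem in $O(\log(1/\delta))$ variables has $H_0\ge mA^{-1}$ and, for some $k$,*
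$$\min\big(|x_k-\bar x_k|_A,\ |x_k-\tilde x_k|_A\big)\ge c_*\delta^{\gamma(1/m)}|x_0-x^*|_A>0.$$

(c) *Let $m\le1\le L$, $L/m>2$ and $\mu>0$. No bound (22) with $\beta>\gamma(L/m)$ holds uniformly over the problems (19), even for BFGS.*

*Proof.* In (a) and (b), take $f=\frac12|x|^2$, $H_0=T$ and $x_0=\sum_i\rho^ie_i$. Then $x_1=\delta e_0+\bar x_1$. In Theorem 1 we have $u=\bar x_1$, $v=h\rho e_1$, $a=hd$ and $b=h\rho^2$. Therefore
$$H_1=e_0e_0'+T_\psi,\qquad \psi=\frac{d+\theta\rho^2}{d+\rho^2}.\tag{33}$$

(a) Formulas (29), (30) and (33) are valid for any $\rho,h>0$. Take $n=d=1$, and let $\rho^2$ increase to $-1/\theta$. Fix $h$ so large that $T\ge mI$ throughout. Then $H_1=\operatorname{diag}(1,\psi h)$ with $\psi\downarrow0$, so $H_1x_1\to\delta e_0$. Thus $x_2\to(-\theta)^{-1/2}e_1$, whereas $\bar x_2=0$. The limit is independent of $\delta$.

(b) Take $\lambda=1$, and choose $d\in\{1,2\}$ so that $\psi\ne1+\rho Q$. This is possible because the two choices give different values of $\psi$ unless both give $1$. Apply Lemma 5 with $e=e_0$ and $s=\delta$, noting that $x_{k+1}=z_k$ and $e_0'\bar x_{k+1}=0$. The leading coefficient in (31) is nonzero for $\theta$, and differs from that for $\tilde\theta$. With $\epsilon$ small enough, (32) proves the claim, since $1\le|x_0|\le(1-\rho^2)^{-1/2}$.

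(c) If $L=1$, use the example in (b) with $\theta=d=1$. If $L>1$, choose $\tilde m>m$ and $\max(1,2\tilde m)<\lambda<L$ with $\gamma(\lambda/\tilde m)<\beta$. Construct $T$ and $x_0$ from $\tilde m,\lambda$ with $d=1$, and adjoin a basis vector $e_*$ with $Te_*=0$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For a small $\tau>0$ and $\delta\le\frac14$, put $\tau_1=\tau/(1-\delta)$ and
$$f(x)=\tfrac12|x|^2+\tau\chi(e_0'x)\sin(e_*'x),$$
$$H_0=T+\lambda_0(e_*-\tau e_0)(e_*-\tau e_0)',\qquad \lambda_0=\frac{\lambda(\lambda-1)}{\lambda-1+\lambda\tau_1^2}.$$
Uniformly in $n$ and $\delta$, we have $H_0=T+\lambda e_*e_*'+O(\tau)$ and $\nabla^2f=I+O(\tau)$, and the Hessian has Lipschitz constant $O(\tau)$. Fix $\tau$ so small that (19) holds in variables with $H_0=I$. The minimizer is the origin.

Now $g_0=x_0+\tau e_*$ and $H_0g_0=he_0$. The inexact search gives $x_1=\delta e_0+\bar x_1$, and the BFGS update is
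$$H_1=T_1+e_0e_0'+\lambda_0(e_*-\tau_1e_0)(e_*-\tau_1e_0)'.$$
An exact search gives $\bar x_1$, and the same matrix with $e_*-\tau e_0$ in place of $e_*-\tau_1e_0$. Hence the exact run is still (30).

The plane of $e_0,e_*$ is invariant under $H_1$. In it, $(\lambda-1)e_*-\lambda\tau_1e_0$ is an eigenvector with eigenvalue $\lambda$. Let $e$ be this vector normalized, and put $s=e'x_1$, so that $|s|\asymp\delta$.

If some $x_i$ with $i\ge1$ has $e_0'x_i\ge\frac12$, then $|x_i-\bar x_i|\ge\frac12$. Otherwise the run from $x_1$ is the exact run on $\frac12|x|^2$ from $(x_1,H_1)$. Deleting the component of $x_1$ along the other eigenvector in the plane can only decrease $|p(H_1)x_1|$. So $|x_{k+1}|\ge|z_k|$, with $z_k$ as in Lemma 5. Both vectors differ from $\bar x_{k+1}$ by vectors orthogonal to it. Therefore
$$|x_{k+1}-\bar x_{k+1}|\ge|z_k-\bar x_{k+1}|\ge|e'z_k|.$$
By (31) and (32), this is at least a positive constant times $\delta^{\gamma(\lambda/\tilde m)}$. In either case (22) fails as $\delta\to0$. Q.E.D.

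Theorems 2 and 5 give a necessary and sufficient condition for a constant parameter. Inequality (3) holds for all positive definite runs on all strictly convex quadratics with $H_0\ge mA^{-1}$ if and only if $\theta\ge0$ and $m\ge\frac12$. Otherwise it fails even with an arbitrary constant factor on the right. Part (c) shows that independence of the condition number does not extend to nonquadratic functions, and that the exponent in Theorem 4 is sharp as $\mu\to0$. The best exponent for a fixed $\mu>0$ is not determined here.

By (2), the condition $\theta\ge0$ means $1\le t\le\infty$ or $t<1-y'Hy/\sigma'y$. After an exact search, this is the positive definite range of [16] with the interval $(\alpha-1)/\alpha<t<1$ removed. On a quadratic, multiplying $H_0$ by a positive constant leaves the exact run unchanged. Choosing $t$ in the smaller range and $H_0$ sufficiently large therefore secures (3) without altering the points $\bar x_k$.
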